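\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,amsfonts,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf X}
\newcommand{\hX}{\hat{\mathbf X}}
\newcommand{\dX}{\mathbf{\Delta X}}
\newcommand{\bC}{\mathbf C}
\newcommand{\hC}{\hat{\mathbf C}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{How Many Principal Directions Can a Low-Rank Attack Turn?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We consider an adversary who adds a matrix of rank at most $r$ to a data matrix before a $k$-dimensional subspace is learned from it by PCA. The damage is usually measured by the largest principal angle, which reaches $\pi/2$ as soon as the energy budget exceeds the singular value gap $\sigma_k-\sigma_{k+1}$. We ask what more energy can do to the other principal angles. We first find, for every data matrix, the optimal rank-one attack on the second angle. We then determine the exact worst case of every angle, for every rank and unlimited energy, over all data with a given ratio $\kappa=\sigma_{k+1}/\sigma_k$. In particular, when $1/3\le\sin\theta<1$, the largest number of angles that can exceed $\theta$ is exactly $r\lceil\mu(\sin\theta)/\mu(\sqrt\kappa)\rceil$, where $\mu$ is the Gr\"otzsch modulus. Replacing $r$ samples achieves this number. We also solve the problem for an adversary who can only insert or only delete samples. Finally, we show that under a finite budget the number of turned directions grows logarithmically with the energy, and we find the leading constant.
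\end{abstract}

\section{Introduction}
Principal component analysis (PCA) is often the first stage of a learning system, and the later stages see the data only through the subspace that it returns. An adversary who can tamper with the training data can therefore influence the whole system by moving this subspace. Many simple forms of tampering, such as replacing a sample or erasing a feature, change the data matrix by a matrix of rank one.

Li, Lai, and Cui \cite{LLC} studied such attacks under an energy budget, with the largest principal angle as the objective. They observed that a rank-one attack makes this angle equal to $\pi/2$ once the budget exceeds $\sigma_k-\sigma_{k+1}$, where $\sigma_i$ are the singular values of the data and $k$ is the dimension of the subspace. By that measure, the learner has then lost everything. However, each attack constructed in \cite{LLC} turns a single direction and leaves $k-1$ dimensions intact. For a learner who keeps many components, it matters whether one of them is lost or all of them are.

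In this paper, we ask how many directions an attack of rank $r$ can turn, and how far. One might expect the answer to be $r$, or perhaps $2r$. Indeed, the argument in \cite[App.~C]{LLC} treats the subspaces before and after a rank-one attack as sharing $k-1$ dimensions. We will see that one replaced sample can turn any prescribed number of directions by almost $\pi/2$ if $\kappa=\sigma_{k+1}/\sigma_k$ is close enough to one. On the other hand, every angle after the $r$th has a ceiling that no amount of energy can break. We compute these ceilings exactly.

We begin with rank one and the second largest angle $\theta_2$, where we solve the problem for each individual data matrix. The optimal strategy involves the first and the last singular values in addition to the $k$th and the $(k+1)$th. It yields the sharp inequality $\sin^2\theta_2\le\sigma_{k+1}/\sigma_k$, which holds whatever the size of the attack.

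We then treat every angle and every rank. We show that the worst case over data with a given $\kappa$ equals the value of a scalar extremal problem for rational functions with one prescribed pole, which corresponds to the singular value $\sqrt{\sigma_k\sigma_{k+1}}$. The upper bound comes from counting positive eigenvalues. The matching attack is built from the points at which the extremal function equioscillates. For angles of at least $\arcsin(1/3)\approx19.5^\circ$ we obtain the value in closed form. For example, a rank-one attack can turn two directions by more than $45^\circ$ if and only if $\kappa>1/2$, and three if and only if $\kappa>12\sqrt2-16$. The same construction settles the problem for pure insertions and deletions, and gives the asymptotic effect of a finite budget.

Our work is connected to several lines of research. The attack by one inserted sample was introduced in \cite{PBS}, again for the largest angle. Perturbation bounds such as \cite{Wedin,CZ} depend on the size of the perturbation and give nothing when it is large. The closest results that do not depend on the size use Zolotarev's rational functions. Beckermann and Townsend \cite{BT} bound the singular values of matrices of low displacement rank, \cite{BCKS} analyzes low-rank updates of the matrix sign function, and Bravyi and Gosset \cite{BG} prove exponential decay of the covariance eigenvalues of quantum impurity models. The logarithmic growth that we find is a relative of Anderson's orthogonality catastrophe \cite{Anderson}. Thus exponential decay of the angles is not new. In the notation \eqref{eq:psi} below, a direct application of \cite{BT} gives $\sin\theta_{2rm+r+1}\le\psi_{2m}(\kappa)$. For $r=1$ this says nothing about $\theta_2$ or $\theta_3$, and for every $m$ it exceeds the true value by a factor of at least $\kappa^{-1/2}$. Our contribution is the exact values, together with attacks that reach them.

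Section~\ref{sec:form} formulates the problem. Section~\ref{sec:one} treats the second angle under a rank-one attack, and Section~\ref{sec:gen} treats the general case. Section~\ref{sec:num} gives numerical values and an application, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
Let $\X\in\mathbb R^{d\times n}$, $d\le n$, have the samples as its columns. Its singular values are $\sigma_1\ge\dots\ge\sigma_d$, with left and right singular vectors $\mathbf u_i$ and $\mathbf v_i$. We assume throughout that
\[
0<\kappa:=\sigma_{k+1}/\sigma_k<1 .
\]
The adversary changes $\X$ to $\hX=\X+\dX$. Put $\bC=\X\X^\top$ and $\hC=\hX\hX^\top$. Let $\bP$ and $\bQ$ be the orthogonal projectors onto the spans of $k$ leading eigenvectors of $\bC$ and $\hC$, and write $\bP^\perp=\bI-\bP$. As in \cite{LLC}, the data are not centered again after the attack. If a tie makes $\bQ$ non-unique, our upper bounds hold for every choice. Our attacks create no such tie.

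\begin{definition}
The principal angles $\pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0$ are given by $\sin\theta_j=s_j(\bP^\perp\bQ)$, where $s_j$ denotes the $j$th largest singular value.
\end{definition}

Thus $\theta_1$ is the Asimov distance used in \cite{LLC}, and $\cos\theta_k=\|\bP\bQ\|$, where $\|\cdot\|$ is the spectral norm. The pair $(\bP^\perp,\bQ^\perp)$ has the same non-zero angles as $(\bP,\bQ)$, so only $j\le\min(k,d-k)$ is of interest. An adversary who wants to turn $j$ directions solves
\begin{equation}\label{eq:problem}
\sup_{\dX}:\ \theta_j\qquad\text{s.t.}\quad\rank(\dX)\le r .
\end{equation}
We add the energy constraint $\|\dX\|_{\rm F}\le\eta$ in Section~\ref{sec:energy}.

Let $n_+(\mathbf S)$ and $n_-(\mathbf S)$ be the numbers of positive and negative eigenvalues of a symmetric matrix $\mathbf S$. Both are subadditive. The quadratic form of $\hC-\bC$ vanishes on the kernel of $\dX^\top$, which has codimension at most $r$. Hence
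\begin{equation}\label{eq:inertia}
n_+(\hC-\bC)\le r,\qquad n_-(\hC-\bC)\le r .
\end{equation}
Two lemmas convert \eqref{eq:inertia} into bounds on angles. The first is a standard consequence of the inertia formula for Schur complements \cite{HJ}.

\begin{lemma}\label{lem:inv}
For invertible symmetric matrices $\mathbf S$ and $\mathbf T$,
\[
n_+(\mathbf S^{-1}-\mathbf T^{-1})=n_+(\mathbf T-\mathbf S)+n_+(\mathbf S)-n_+(\mathbf T).
\]
\end{lemma}
\begin{proof}
Count the positive eigenvalues of $\left[\begin{smallmatrix}\mathbf S^{-1}&\bI\\ \bI&\mathbf T\end{smallmatrix}\right]$ using each of its two Schur complements.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\bQ_0\preceq\bQ$ be an orthogonal projector of rank $k-\nu$, and let $J<k$. Suppose that symmetric matrices $\mathbf F$ and $\mathbf G$ satisfy
\[
\mathbf F\succeq\bP^\perp,\quad \bQ_0\mathbf G\bQ_0\preceq\eps\bQ_0,\quad n_+(\mathbf F-\mathbf G)\le J-\nu .
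\]
Then $\sin^2\theta_{J+1}\le\eps$.
\end{lemma}
\begin{proof}
The form of $\mathbf F-\mathbf G$ is non-positive on a subspace of $\ran\bQ_0$ of dimension at least $(k-\nu)-(J-\nu)=k-J$. On this subspace, $\|\bP^\perp\mathbf v\|^2\le\mathbf v^\top\mathbf F\mathbf v\le\mathbf v^\top\mathbf G\mathbf v\le\eps\|\mathbf v\|^2$. The claim follows from the Courant--Fischer theorem on $\ran\bQ$.
\end{proof}

\section{Optimal rank-one strategy for the second angle}\label{sec:one}
Here we solve \eqref{eq:problem} with $r=1$ and $j=2$ for a given data matrix. The proof shows the two ideas of the general case in their simplest form.

\begin{theorem}\label{thm:two}
Let $2\le k\le d-2$. The supremum of $\theta_2$ over all rank-one attacks is the unique root $\theta^*\in(0,\pi/2)$ of
\begin{equation}\label{eq:two}
\big(\sigma_k^2\sin^2\theta+\sigma_d^2\cos^2\theta\big)
\Big(\frac{\sin^2\theta}{\sigma_{k+1}^2}+\frac{\cos^2\theta}{\sigma_1^2}\Big)=1 .
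\end{equation}
For $0<\theta<\theta^*$, let $\mathbf a$ and $\mathbf b$ be the unit vectors
\[
\mathbf a=\cos\theta\,\mathbf u_k+\sin\theta\,\mathbf u_d,\qquad
\mathbf b\propto\frac{\sin\theta}{\sigma_{k+1}}\mathbf v_1-\frac{\cos\theta}{\sigma_1}\mathbf v_{k+1}.
\]
Then the attack $\dX=\eta\,\mathbf a\mathbf b^\top$ gives $\theta_2\to\theta$ as $\eta\to\infty$.
\end{theorem}

\begin{proof}
Write $\lambda_i=\sigma_i^2$. Both factors in \eqref{eq:two} increase strictly with $\theta$, and their product goes from $\lambda_d/\lambda_1<1$ to $\kappa^{-2}>1$. So $\theta^*$ is well defined. Let $t^*$ be the first factor at $\theta^*$. The second factor is then $1/t^*$, and $\lambda_{k+1}<t^*<\lambda_k$.

For the upper bound, take $t\in(\lambda_{k+1},\lambda_k)$ that is not an eigenvalue of $\hC$. Let $k-\nu$ be the number of eigenvalues of $\hC$ above $t$.

\noindent\textbf{Case 1}: $\nu\ge0$. The function
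\[
f(\lambda)=\eps\,\frac{\lambda-\lambda_k}{\lambda-t},\qquad \eps=\frac{t-\lambda_d}{\lambda_k-\lambda_d},
\]
is at least $1$ on $[\lambda_d,t)$, non-negative on $[\lambda_k,\infty)$, and at most $\eps$ on $(t,\infty)$. The matrix $f(\bC)-f(\hC)$ is a positive multiple of $(\hC-t\bI)^{-1}-(\bC-t\bI)^{-1}$. By Lemma~\ref{lem:inv} and \eqref{eq:inertia}, it has at most $1-\nu$ positive eigenvalues. Lemma~\ref{lem:count}, with $\bQ_0$ the spectral projector of $\hC$ for $(t,\infty)$, gives $\sin^2\theta_2\le\eps$.

\noindent\textbf{Case 2}: $\nu<0$. The function
\[
g(\lambda)=\frac{\lambda_1-t}{\lambda_1-\lambda_{k+1}}\cdot\frac{\lambda-\lambda_{k+1}}{\lambda-t}
\]
is at least $1$ on $(t,\lambda_1]$ and non-negative on $[0,\lambda_{k+1}]$. On $[0,t)$ it is at most
$g(0)=(t^{-1}-\lambda_1^{-1})/(\lambda_{k+1}^{-1}-\lambda_1^{-1})$.
Lemma~\ref{lem:inv} gives $n_+(g(\bC)-g(\hC))\le1-|\nu|$. Lemma~\ref{lem:count}, applied to $(\bP^\perp,\bQ^\perp)$ and the spectral projector of $\hC$ for $[0,t)$, gives $\sin^2\theta_2\le g(0)$.

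Both bounds tend to $\sin^2\theta^*$ as $t\to t^*$. Hence $\theta_2\le\theta^*$.

Now consider the stated attack. Up to sign, the leading singular vectors $\hat{\mathbf u},\hat{\mathbf v}$ of $\hX$ are within $O(1/\eta)$ of $\mathbf a,\mathbf b$. So the rest of its SVD, $(\bI-\hat{\mathbf u}\hat{\mathbf u}^\top)\hX(\bI-\hat{\mathbf v}\hat{\mathbf v}^\top)$, tends to $(\bI-\mathbf a\mathbf a^\top)\X(\bI-\mathbf b\mathbf b^\top)$. This limit is block diagonal in the singular bases of $\X$. Its block with indices $\{k,d\}$ has rank one, and its squared singular value is the first factor of \eqref{eq:two}, which is below $t^*$. Its block with indices $\{1,k+1\}$ has rank one and left singular vector $\mathbf c=\cos\theta\,\mathbf u_1+\sin\theta\,\mathbf u_{k+1}$. The squared singular value of that block is the reciprocal of the second factor, which is above $t^*$. The other singular values are unchanged. Therefore the learned subspace tends to $\mathrm{span}(\mathbf a,\mathbf c,\mathbf u_2,\dots,\mathbf u_{k-1})$, for which $\theta_1=\theta_2=\theta$.
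\end{proof}

The left side of \eqref{eq:two} increases with $\sigma_d$ and decreases with $\sigma_1$. Consequently, for every data matrix,
\begin{equation}\label{eq:range}
\frac{\kappa}{1+\kappa}\le\sin^2\theta^*<\kappa .
\end{equation}
The lower value occurs when $\sigma_1=\sigma_k$ and $\sigma_d=\sigma_{k+1}$. The upper value is approached when $\sigma_1\to\infty$ and $\sigma_d\to0$.

\section{Optimal strategies for all angles and ranks}\label{sec:gen}
We now take the worst case over the data as well. Let $\theta_j^*$ be the supremum of \eqref{eq:problem} over all $\X\in\mathbb R^{d\times n}$ with $\sigma_{k+1}/\sigma_k=\kappa$.

\subsection{Case with unlimited energy}
The two cases in the proof of Theorem~\ref{thm:two} become mirror images after the change of variable
\begin{equation}\label{eq:phi}
x=\phi(\lambda)=\frac{\lambda-\sigma_k\sigma_{k+1}}{\lambda+\sigma_k\sigma_{k+1}} .
\end{equation}
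Put $\ell=(1-\kappa)/(1+\kappa)$. Then $\phi$ maps $[0,\sigma_{k+1}^2]$ onto $I_-=[-1,-\ell]$, and $[\sigma_k^2,\infty]$ onto $I_+=[\ell,1]$. The role of $f$ will be played by a rational function $p/(xw)$.

\begin{definition}\label{def:cert}
A certificate of degree $m\ge1$ and level $\eps>0$ is a pair of real polynomials $(p,w)$ with $\deg p\le m$ and $\deg w\le m-1$ such that
\begin{align*}
&w\ge0\ \text{ on }[-1,1], && p<0\text{ and }p\le xw\ \text{ on }I_-,\\
&p\ge0\ \text{ on }I_+, && p\le\eps xw\ \text{ on }[0,1].
\end{align*}
Let $\eps_m(\kappa)$ be the infimum of the levels of such certificates, and let $\eps_0(\kappa)=1$.
\end{definition}

For fixed $\eps$ these conditions are linear in the $2m+1$ coefficients, and they do not involve $d$, $n$, $k$, or $r$. The pair $(x-\ell,\,1+\ell)$ is a certificate of degree $1$ and level $\kappa$. Hence $\eps_0>\eps_1\ge\eps_2\ge\cdots$. The following is our main result.

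\begin{theorem}\label{thm:main}
Let $r\ge1$, $1\le j\le\min(k,d-k)$, and $n\ge d+r$. Then
\[
\sin^2\theta_j^*=\eps_m(\kappa),\qquad m=\lceil j/r\rceil-1 .
\]
The supremum is unchanged if the adversary may only replace $r$ samples. The upper bound does not require $n\ge d+r$.
\end{theorem}
\begin{proof}
The upper bound is proved in Appendix~\ref{app:upper}, and the attack is constructed in Appendix~\ref{app:lower}.
\end{proof}

To evaluate $\eps_m$, let $K(\rho)$ be the complete elliptic integral of the first kind with modulus $\rho\in(0,1)$, and let $\rho'=\sqrt{1-\rho^2}$. Define
\begin{equation}\label{eq:psi}
\mu(\rho)=\frac\pi2\,\frac{K(\rho')}{K(\rho)},\qquad
\psi_m(\rho)=\mu^{-1}\big(m\mu(\rho)\big),
\end{equation}
with $\psi_0=1$. The Gr\"otzsch modulus $\mu$ decreases from $\infty$ to $0$ and satisfies \cite{AVV}
\begin{equation}\label{eq:mu}
\mu(\rho)\mu(\rho')=\frac{\pi^2}4,\qquad
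\ln\frac1\rho\le\mu(\rho)\le\ln\frac{2(1+\rho')}{\rho}.
\end{equation}
We have $\psi_1(\rho)=\rho$, $\psi_2(\rho)=(1-\rho')/(1+\rho')$, and $\psi_m(\rho)\le4e^{-m\mu(\rho)}$. Also, uniformly in $\rho$,
\begin{equation}\label{eq:muasy}
\frac1{\mu(\rho)}=\frac2{\pi^2}\ln\frac1{1-\rho^2}+O(1).
\end{equation}
Below, $\cd$ and $\sd$ are the Jacobi elliptic functions.

\begin{theorem}\label{thm:closed}
For $m\ge1$,
\[
\psi_m(\kappa)\le\sqrt{\eps_m(\kappa)}\le\min\big\{\psi_m(\sqrt\kappa),\ \sqrt\kappa\,\psi_{m-1}(\kappa)\big\}.
\]
If $\cd\big(K(\sqrt\kappa)/m,\sqrt\kappa\big)\le\sqrt\kappa$, then
\[
\sqrt{\eps_m(\kappa)}=\psi_m(\sqrt\kappa).
\]
This condition holds for $m=1$, and it holds whenever $\psi_m(\sqrt\kappa)\ge1/3$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:closed}.
\end{proof}

For $0<\theta<\pi/2$, let $N(\theta)$ be the largest number of principal angles that an attack of rank at most $r$ can make strictly larger than $\theta$, over all $k$ and all data matrices of any size with ratio $\kappa$.

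\begin{corollary}\label{cor:count}
If $\sin\theta\ge1/3$, then
\begin{equation}\label{eq:count}
N(\theta)=r\left\lceil\frac{\mu(\sin\theta)}{\mu(\sqrt\kappa)}\right\rceil .
\end{equation}
For every $\theta$, the number $N(\theta)/r$ is either $\lceil\mu(\sin\theta)/\mu(\kappa)\rceil$ or the next integer.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $N(\theta)/r$ is the number of $m\ge0$ with $\sqrt{\eps_m}>\sin\theta$. The number of $m\ge0$ with $\psi_m(\rho)>\sin\theta$ is $\lceil\mu(\sin\theta)/\mu(\rho)\rceil$. If $\sin\theta\ge1/3$, Theorem~\ref{thm:closed} shows that $\sqrt{\eps_m}>\sin\theta$ exactly when $\psi_m(\sqrt\kappa)>\sin\theta$. For general $\theta$, use $\psi_m(\kappa)\le\sqrt{\eps_m}\le\psi_{m-1}(\kappa)$.
\end{proof}

\subsection{Case with insertions or deletions only}
Next we consider the weaker adversary of \cite{PBS}, who can add samples but cannot remove any. Here the answer is in closed form for all parameters.

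\begin{theorem}\label{thm:insert}
Let $j$, $m$, and the dimensions be as in Theorem~\ref{thm:main}. If the adversary may only append $r$ arbitrary samples, then the supremum of $\sin\theta_j$ over all attacks and all data with ratio $\kappa$ equals $\psi_{2m}(\kappa)$. The same holds if the adversary may only delete $r$ samples.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:insert}.
\end{proof}

The upper bound in Theorem~\ref{thm:insert} is a direct application of \cite{BT}. The point is that it cannot be improved for any $j$, $r$, or $\kappa$. The largest number of angles above $\theta$ is now $r\lceil\mu(\sin\theta)/(2\mu(\kappa))\rceil$. As $\kappa\to1$, replacing samples therefore turns asymptotically twice as many directions as inserting them.

\subsection{Case with an energy budget}\label{sec:energy}
Finally, we restore the budget of \cite{LLC}. Define $N(\theta;\eta)$ in the same way as $N(\theta)$, but with $\sigma_k$ and $\sigma_{k+1}$ both given and with $\|\dX\|_{\rm F}\le\eta$.

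\begin{theorem}\label{thm:energy}
Let $\Lambda=\min(\eta,\sigma_k)/(\sigma_k-\sigma_{k+1})$. As $\Lambda\to\infty$,
\[
N(\theta;\eta)=\frac{2r\,\mu(\sin\theta)}{\pi^2}\,\ln\Lambda+O(\ln\ln\Lambda),
\]
where the implied constant depends only on $r$ and $\theta$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:energy}.
\end{proof}

Thus energy remains useful long after the Asimov distance has saturated. Since $\mu(1/\sqrt2)=\pi/2$, each further factor of $e^\pi\approx23$ in the budget turns, to leading order, $r$ more directions by $45^\circ$. This continues until $\eta$ is comparable with $\sigma_k$.

\section{Numerical examples and applications}\label{sec:num}
\subsection{Numerical examples}
The numbers in this section are evaluations of our formulas, not simulations. As a first example, let $\X=\mathrm{diag}(3,3,1,1)$ and $k=2$. The root of \eqref{eq:two} is $30^\circ$. So a rank-one attack can move every vector of the learned plane almost $30^\circ$ away from the original plane, and no rank-one attack can move every vector by more than $30^\circ$.

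\begin{table}[t]
\centering
\caption{Worst-case angles for one sample of unlimited size}
\label{tab}
\begin{tabular}{c|ccc|cc}
\hline
&\multicolumn{3}{c|}{replaced}&\multicolumn{2}{c}{inserted}\\
$\kappa$&$\theta_2$&$\theta_3$&$\theta_4$&$\theta_2$&$\theta_3$\\
\hline
$0.9$&$71.6^\circ$&$31.3^\circ$&$\le12.0^\circ$&$23.1^\circ$&$2.4^\circ$\\
$0.99$&$84.3^\circ$&$54.9^\circ$&$30.0^\circ$&$48.8^\circ$&$11.9^\circ$\\
$0.999$&$88.2^\circ$&$69.8^\circ$&$46.7^\circ$&$66.1^\circ$&$25.1^\circ$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares Theorems~\ref{thm:closed} and~\ref{thm:insert} for $r=1$. At $\theta=45^\circ$, formula \eqref{eq:count} reads
\[
N(\pi/4)=r\left\lceil K(\sqrt\kappa)/K(\sqrt{1-\kappa})\right\rceil .
\]
Its first three jumps are at $\kappa=1/2$, at $\kappa=12\sqrt2-16\approx0.9706$, and at $\kappa\approx0.9987$.

\subsection{Applications}
In principal component regression, a response vector $\mathbf y$ is projected onto the learned subspace. The Asimov distance controls the change of this projection for the worst $\mathbf y$. If instead $\mathbf y$ is isotropic and independent of the attack, the mean squared change is $\|\bP-\bQ\|_{\rm F}^2=2\sum_j\sin^2\theta_j$. Its supremum is at least $N(\pi/4)$ and at most $2r\sum_m\eps_m$. Since $\eps_m\le16e^{-2m\mu(\sqrt\kappa)}$, we get
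\[
r\left\lceil\frac{\pi}{2\mu(\sqrt\kappa)}\right\rceil
\le\sup\|\bP-\bQ\|_{\rm F}^2\le 2r+\frac{16r}{\mu(\sqrt\kappa)},
\]
where the supremum includes the dimensions. Both sides have order $r\ln(2/(1-\kappa))$. The same quantity is called recourse in \cite{WZ}, where a constant bound is stated for a single inserted sample. Theorem~\ref{thm:insert} with $\kappa\to1$ shows that such a constant cannot be independent of both the gap and the dimension.

\section{Conclusion}\label{sec:con}
We have determined how far a low-rank attack of unlimited energy can move each principal angle of a PCA subspace. The worst case is governed by the rank and by the ratio $\sigma_{k+1}/\sigma_k$, and it is approached by replacing samples. For the second angle under a rank-one attack, we have found the optimum for every data matrix. For the later angles, our values are exact as worst cases over the data, and the optimum for a prescribed full spectrum remains open. So does an exact version of the asymptotic formula for a finite budget.

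\appendices
\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}
There is nothing to prove for $m=0$. Let $(p,w)$ be a certificate of degree $m\ge1$ and level $\eps$. Since $j\ge rm+1$, it suffices to show that $\sin^2\theta_{rm+1}\le\eps$.

First, we may assume that $w$ is positive on $[-1,1]$ and has exactly $m-1$ complex zeros, all simple. Indeed, for $\delta>0$ there is such a polynomial $\tilde w$ with $w<\tilde w\le w+\delta$ on $[-1,1]$. With $c=1/\min_{I_-}|p|$, we have $(1+c\delta)p\le xw-\delta\le x\tilde w$ on $I_-$. So $((1+c\delta)p,\tilde w)$ is a certificate of level $(1+c\delta)\eps$, and we can let $\delta\to0$ at the end. Now
\[
f(x)=\frac{p(x)}{xw(x)}=c_\infty+\frac{c_0}{x}+\sum_{w(\zeta)=0}\frac{c_\zeta}{x-\zeta}
\]
satisfies $f\ge1$ on $I_-$, $f\ge0$ on $I_+$, and $f\le\eps$ on $(0,1]$. Moreover, $c_0=p(0)/w(0)\le0$.

Second, put $\bA=\phi(\bC)$ and $\bB=\phi(\hC)$. The spectrum of $\bA$ lies in $I_-\cup I_+$, and that of $\bB$ lies in $[-1,1]$. Their leading $k$-dimensional eigenspaces are $\ran\bP$ and $\ran\bQ$. Lemma~\ref{lem:inv} gives
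\begin{equation}\label{eq:AB}
n_\pm(\bB-\bA)=n_\pm(\hC-\bC),
\end{equation}
and both numbers are at most $r$. We will use only these properties. Assume for now that $\bB$ is invertible, and let $\nu=n_+(\bA)-n_+(\bB)$. Replacing $(\bA,\bB,\bP,\bQ,k)$ by $(-\bA,-\bB,\bP^\perp,\bQ^\perp,d-k)$ preserves the properties and the non-zero angles, and changes the sign of $\nu$. So we may assume that $\nu\ge0$.

Third, we count the positive eigenvalues of $f(\bA)-f(\bB)$ pole by pole. Write $\mathbf R_\zeta=(\bA-\zeta\bI)^{-1}-(\bB-\zeta\bI)^{-1}$.
\begin{itemize}
\item Lemma~\ref{lem:inv} gives $n_+(-\mathbf R_0)=n_+(\bA-\bB)-\nu$. As $c_0\le0$, we get $n_+(c_0\mathbf R_0)\le r-\nu$.
\item A real zero $\zeta$ of $w$ lies outside $[-1,1]$. So $\bA-\zeta\bI$ and $\bB-\zeta\bI$ are definite with the same sign, and Lemma~\ref{lem:inv} gives $n_+(c_\zeta\mathbf R_\zeta)\le r$.
\item A conjugate pair of zeros contributes $c_\zeta\mathbf R_\zeta+(c_\zeta\mathbf R_\zeta)^*$. Its Hermitian form vanishes on $\ker\mathbf R_\zeta$, and $\rank\mathbf R_\zeta=\rank(\bB-\bA)\le2r$. So it has at most $2r$ positive eigenvalues.
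\end{itemize}
In total, $n_+(f(\bA)-f(\bB))\le rm-\nu$. Apply Lemma~\ref{lem:count} with $\mathbf F=f(\bA)$, $\mathbf G=f(\bB)$, and $\bQ_0$ the positive spectral projector of $\bB$. This gives $\sin^2\theta_{rm+1}\le\eps$.

Finally, if $\bB$ is singular, run the same argument for $\bA-\delta\bI$ and $\bB-\delta\bI$ with small $\delta>0$. Since $f$ is continuous near $I_-\cup I_+$, the required inequalities for $f$ hold on the shifted spectra, and on their reflections, up to $o(1)$. Adding a constant $o(1)$ to $f$ and letting $\delta\to0$ gives the claim.

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}
Consider nodes
\begin{equation}\label{eq:nodes}
y_m<\dots<y_1<y_0<z_0<z_1<\dots<z_m,\qquad m\ge1 .
\end{equation}
We say that real polynomials $p,q$ of degree at most $m$ \emph{alternate at level $\eps>0$} on these nodes if
\begin{equation}\label{eq:alt}
\begin{aligned}
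&q(y_i)=0, &&p(z_i)=0 &&(i\text{ even}),\\
&q(y_i)=p(y_i), &&p(z_i)=\eps q(z_i)>0 &&(i\text{ odd}).
\end{aligned}
\end{equation}
We first turn alternating polynomials into a rank-one perturbation. We then show that an alternating certificate exists, and finally assemble the data.

\subsection{From alternation to matrices}
It is classical that interlacing spectra can be realized by a rank-one perturbation \cite{HJ}. The eigenvectors are then related by a scaled Cauchy matrix, and the sign pattern of its inverse that we use is also classical. For the related question of the extremal conditioning of Pick matrices, see \cite{FO}.

\begin{lemma}\label{lem:model}
There are symmetric matrices $\bA_0,\bB_0$ of order $m+1$, depending continuously on the nodes, such that $\rank(\bB_0-\bA_0)=1$ and their spectra are, respectively,
\begin{align*}
\mathcal A&=\{y_i:i\text{ odd}\}\cup\{z_i:i\text{ even}\},\\
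\mathcal B&=\{y_i:i\text{ even}\}\cup\{z_i:i\text{ odd}\}.
\end{align*}
Let $\bP_y,\bP_z$ be the spectral projectors of $\bA_0$ for its $y$-nodes and its $z$-nodes, and define $\bQ_y,\bQ_z$ likewise for $\bB_0$. If \eqref{eq:alt} holds, then
\[
\|\bP_z\bQ_z\|^2=\|\bP_y\bQ_y\|^2=1-\eps .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the monic polynomial whose zeros are the $2m+2$ nodes. For $\deg g\le2m+1$, the sum of $g(x)/\omega'(x)$ over the nodes is the coefficient of $x^{2m+1}$ in $g$. The sets $\mathcal A$ and $\mathcal B$ interlace, so $\omega'$ has one sign on $\mathcal A$ and the other sign on $\mathcal B$. Hence
\[
\langle g,h\rangle:=\sum_{x\in\mathcal A}\frac{g(x)h(x)}{|\omega'(x)|}=\sum_{x\in\mathcal B}\frac{g(x)h(x)}{|\omega'(x)|}
\]
for polynomials of degree at most $m$. On this inner product space, the numbers $g(x)/\sqrt{|\omega'(x)|}$ for $x\in\mathcal A$ are orthonormal coordinates, and so are those for $x\in\mathcal B$. Let $\bA_0$ multiply the former coordinates by $x$, and let $\bB_0$ multiply the latter by $x$. Up to a fixed sign, $\langle(\bB_0-\bA_0)g,h\rangle$ is the coefficient of $x^{2m+1}$ in $xgh$. This is the product of the coefficients of $x^m$ in $g$ and $h$, so $\bB_0-\bA_0$ has rank one. Written in the first coordinate system, both matrices are continuous in the nodes.

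The ranges of $\bP_y,\bP_z,\bQ_y,\bQ_z$ consist of the polynomials that vanish, respectively, at the even $z_i$, the odd $y_i$, the odd $z_i$, and the even $y_i$. Thus \eqref{eq:alt} gives
\[
p\in\ran\bP_y,\quad q-p\in\ran\bP_z,
\]
\[
p-\eps q\in\ran\bQ_y,\quad q\in\ran\bQ_z .
\]
Let $\bM:\ran\bQ_z\to\ran\bP_y$ be the restriction of $\bP_y$. Both spaces have dimension $\lceil m/2\rceil$, and $\bM^\top$ is the restriction of $\bQ_z$. The four inclusions show that $\bM q=p$ and $\bM^\top p=\eps q$.

We claim that $\eps$ is the smallest eigenvalue of $\bM^\top\bM$. A polynomial $g\in\ran\bQ_z$ vanishes at the even $y_i$ and agrees with $\bM g$ at the odd $y_i$. Lagrange interpolation at $y_0,\dots,y_m$ gives
\[
g(z_a)=\sum_{i\text{ odd}}(\bM g)(y_i)\prod_{l\ne i}\frac{z_a-y_l}{y_i-y_l}.
\]
Each product has sign $(-1)^i=-1$. So $\bM$ is invertible, and all entries of $\bM^{-1}$ in the orthonormal coordinates are negative. Therefore $(\bM^\top\bM)^{-1}$ has positive entries. Its eigenvector $q$ has positive coordinates by \eqref{eq:alt}. By the Perron--Frobenius theorem, $1/\eps$ is its largest eigenvalue, as claimed.

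Hence $\bM$ and $\bM^\top$ both have smallest singular value $\sqrt\eps$. Since $\bP_y+\bP_z=\bQ_y+\bQ_z=\bI$, the two norm identities follow.
\end{proof}

\subsection{Existence of an alternating certificate}
We use Karlin's oscillation theorem \cite{Karlin}, \cite[Ch.~II, Sec.~10]{KS} in the following form. Let $g$ be continuous and positive on a compact interval. Then there is exactly one polynomial $u$ of degree at most $J$ such that $0\le u\le g$ on the interval and $u$ touches $0$ and $g$ alternately at some $J+1$ points, with the type of the leftmost contact prescribed. Equivalently, one may prescribe the type of the rightmost contact.

This polynomial depends continuously on $g$. Indeed, if $g_i\to g$ uniformly, then every subsequence has a further subsequence along which the polynomials and their contact points converge. Neighboring contacts cannot merge, because $g>0$. Uniqueness then identifies the limit.

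\begin{lemma}\label{lem:exist}
For each $m\ge1$ there is a certificate $(p,w)$ of degree $m$ and some level $\eps$ such that $p$ and $q=xw$ alternate at level $\eps$ on nodes in $[-1,1]$ with $y_1\le-\ell$, $y_0=0$, and $z_0=\ell$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the simplex $-1\le\zeta_1\le\dots\le\zeta_{m-1}\le-\ell$, which is a single point if $m=1$. For $\zeta\in\mathcal S$ put $w_\zeta=\prod_i(x-\zeta_i)$.

Apply Karlin's theorem on $I_+$ with $g=xw_\zeta$ and $J=m$, with leftmost contact at height $0$. Call the polynomial $p$ and the contacts $z_0<\dots<z_m$. The polynomials $p$ and $xw_\zeta-p$ are non-zero, non-negative on $I_+$, and of degree at most $m$. Every interior contact is at least a double zero of one of them. So the contacts account for at least $2(m+1)-2=2m$ zeros, and this count must be exact. It follows that $z_0=\ell$ is a simple zero of $p$, and that $p$ has no zero outside $I_+$. Hence $p<0$ on $[-1,\ell)$.

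Now apply the theorem on $I_-$ with $g=p/x$ and $J=m-1$, with rightmost contact at height $g$. Call the polynomial $w$ and the contacts $y_1>\dots>y_m$. Then $w(y_1)>0$, and $w$ vanishes at $y_2,y_4,\dots$. These zeros are at least double, except possibly at $y_m$. For either parity of $m$ this accounts for $m-1$ zeros, all to the left of $y_1$. Thus $w=c\,w_{\zeta'}$ with $c>0$ and $\zeta'\in\mathcal S$, and $w\ge0$ on $[-1,1]$.

The map $\zeta\mapsto\zeta'$ is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point put $\eps=1/c$, so that $xw_\zeta=\eps xw$. Then $p\le xw$ on $I_-$, $p\le0\le\eps xw$ on $[0,\ell]$, and $0\le p\le\eps xw$ on $I_+$. So $(p,w)$ is a certificate of level $\eps$. The contacts, together with $y_0=0$, satisfy \eqref{eq:alt}.
\end{proof}

\subsection{Construction of the data and the attack}\label{app:build}
Suppose that \eqref{eq:alt} holds on nodes in $[-1,1]$ with
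\begin{equation}\label{eq:pos}
y_1\le-\ell,\qquad y_0\le0,\qquad z_0=\ell .
\end{equation}
For small $\delta>0$, decrease $y_0$ by $\delta$ and move any node at $\pm1$ inward by $\delta$. Take $\bA_0,\bB_0$ from Lemma~\ref{lem:model} for the new nodes, and form the block
\begin{equation}\label{eq:block}
\bA=\bA_0\oplus(-\bA_0),\qquad\bB=\bB_0\oplus(-\bB_0).
\end{equation}
Each matrix has $m+1$ positive and $m+1$ negative eigenvalues, all in $(-1,1)$. The spectrum of $\bA$ lies in $I_-\cup I_+$ and contains $\pm\ell$. Also $n_\pm(\bB-\bA)=1$. The positive spectral projectors are $\bP_z\oplus\bP_y$ and $\bQ_z\oplus\bQ_y$. By Lemma~\ref{lem:model}, the squared norm of their product tends to $1-\eps$ as $\delta\to0$. So all $m+1$ angles of the block have squared sine at least $\eps-o(1)$. Comparing with Appendix~\ref{app:upper} for $r=1$, we record that
\begin{equation}\label{eq:dual}
\text{\eqref{eq:alt} and \eqref{eq:pos} imply }\ \eps\le\eps_m(\kappa).
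\end{equation}

The nodes of Lemma~\ref{lem:exist} have $\eps\ge\eps_m$, because $\eps$ is the level of a certificate. They therefore give a block with $m+1$ angles of squared sine at least $\eps_m-o(1)$. For $m=0$ the same is true of \eqref{eq:block} with the scalars $\bA_0=\ell$ and $\bB_0=-\ell-\delta$.

Now let $m=\lceil j/r\rceil-1$. Write $j$ as a sum of at most $r$ positive integers $j_i\le m+1$, and take the direct sum of the blocks with $j_i$ angles. To both matrices, append $k-j$ diagonal entries $(1+\ell)/2$ and $d-k-j$ diagonal entries $-(1+\ell)/2$. Call the results $\bA$ and $\bB$ again, and put $\bC=\phi^{-1}(\bA)$ and $\hC=\phi^{-1}(\bB)$. These matrices are positive definite, and the $k$th and $(k+1)$th eigenvalues of $\bC$ are $\sigma_k^2$ and $\sigma_{k+1}^2$. Since $\eps_{j_i-1}\ge\eps_m$, we have $\sin^2\theta_j\ge\eps_m-o(1)$.

It remains to produce samples. Simultaneous diagonalization gives a basis $\mathbf c_1,\dots,\mathbf c_d$ and numbers $\gamma_i>0$ with $\bC=\sum_i\mathbf c_i\mathbf c_i^\top$ and $\hC=\sum_i\gamma_i^2\mathbf c_i\mathbf c_i^\top$. By \eqref{eq:AB}, at most $r$ of the $\gamma_i$ are above $1$ and at most $r$ are below $1$. Let $\X$ and $\hX$ share the $d$ columns $\min(1,\gamma_i)\mathbf c_i$. Let the next columns of $\X$ be $(1-\gamma_i^2)^{1/2}\mathbf c_i$ for $\gamma_i<1$, and let those of $\hX$ be $(\gamma_i^2-1)^{1/2}\mathbf c_i$ for $\gamma_i>1$. Set all remaining columns to zero. Then $\X\X^\top=\bC$ and $\hX\hX^\top=\hC$, and the two data matrices differ in at most $r$ columns.

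\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
We use Zolotarev's elliptic rational function \cite{Akh,LTE}. For $0<\rho<1$ and $m\ge1$, put $\psi=\psi_m(\rho)$. There is a real rational function $R_m$ of degree $m$, even or odd according to $m$, such that
\begin{equation}\label{eq:zol}
\begin{aligned}
R_m\big(\cd(uK(\rho),\rho)\big)&=\cd\big(muK(\psi),\psi\big),\\
R_m\big(1/(\rho v)\big)&=1/\big(\psi R_m(v)\big).
\end{aligned}
\end{equation}
Thus $|R_m|\le1$ on $[0,1]$ and $|R_m|\ge1/\psi$ on $[1/\rho,\infty]$. The points $c_i=\cd(iK(\rho)/m,\rho)$ decrease from $c_0=1$ to $c_m=0$. We have $R_m(c_i)^2=1$ for even $i$, and $R_m(c_i)=0$ for odd $i$.

Substitute $x=\phi(\rho^2\sigma_k^2v^2)$. Then $R_m(v)^2=U(x)/V(x)$ is a rational function of $x$ of degree $m$, with $U,V$ coprime. It is non-negative on $[-1,1]$, so we may take $U,V\ge0$ there. Put
\[
y_i=\phi(\rho^2\sigma_k^2c_i^2),\qquad z_i=\phi(\sigma_k^2/c_i^2),
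\]
so that $z_0=\ell$. On $[-1,y_0]$ the function $U/V$ runs $m$ times through $[0,1]$. On $I_+$ it runs $m$ times through $[\psi^{-2},\infty]$. As its degree is $m$, it takes these values nowhere else. By continuity, it lies between $1$ and $\psi^{-2}$ on $[y_0,\ell]$. In particular,
\begin{equation}\label{eq:UV}
\begin{gathered}
U\le V\ \text{ on }[-1,y_0],\qquad U\ge V\ \text{ on }[y_0,1],\\
V\le\psi^2U\ \text{ on }I_+ .
\end{gathered}
\end{equation}
By coprimality, $V>0$ on $[-1,y_0]$ and $U>0$ on $[y_0,1]$. Define
\[
p=\psi^2U-V,\qquad q=U-V .
\]
Then $q-p=(1-\psi^2)U$ and $\psi^2q-p=(1-\psi^2)V$. For even $i$, we have $U=V$ at $y_i$ and $V=\psi^2U$ at $z_i$. For odd $i$, we have $U(y_i)=V(z_i)=0$. So $p$ and $q$ alternate at level $\psi^2$.

First, take $\rho=\kappa$. Then $y_0=-\ell$, so \eqref{eq:pos} holds, and \eqref{eq:dual} gives $\eps_m\ge\psi_m(\kappa)^2$. Next, note that $x-\ell\le(1+\ell)x$ on $I_-$ and $x-\ell\le\kappa(1+\ell)x$ on $I_+$. Together with \eqref{eq:UV}, this shows that $\big((x-\ell)V,(1+\ell)U\big)$ is a certificate of degree $m+1$ and level $\kappa\psi^2$. Hence $\eps_{m+1}\le\kappa\psi_m(\kappa)^2$. The case $m=0$ of this inequality was noted after Definition~\ref{def:cert}.

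Second, take $\rho=\sqrt\kappa$. Then $y_0=0$, so $w=q/x$ is a polynomial, and $w\ge0$ on $[-1,1]$ by \eqref{eq:UV}. We have $p\le q$ and $p\le\psi^2q$ on $[-1,1]$. By \eqref{eq:UV}, $p<0$ on $I_-$ and $p\ge0$ on $I_+$. So $(p,w)$ is a certificate, and $\eps_m\le\psi_m(\sqrt\kappa)^2$. If $c_1\le\sqrt\kappa$, then $y_1\le\phi(\sigma_{k+1}^2)=-\ell$, and \eqref{eq:dual} gives equality.

Finally, we check the condition $c_1\le\rho$. For $m=1$ we have $c_1=0$. In general, since $1-\cd^2=\rho'^2\sd^2$, the condition is $\sd(K(\rho)/m,\rho)\ge1$. Inverting $\sd$, this becomes
\[
\frac{K(\rho)}m\ge\int_0^1\frac{dt}{\sqrt{(1-\rho'^2t^2)(1+\rho^2t^2)}} .
\]
The functions $(1-\rho'^2t^2)^{-1/2}$ and $(1-t^2)^{-1/2}$ are both increasing, and the integral of their product over $[0,1]$ is $K(\rho')$. By Chebyshev's integral inequality,
\[
\int_0^1\frac{dt}{\sqrt{1-\rho'^2t^2}}\le\frac2\pi K(\rho').
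\]
So it suffices that $K(\rho)/m\ge(2/\pi)K(\rho')$, that is, $m\mu(\rho)\le\pi^2/4$. If $\psi_m(\rho)\ge1/3$, then \eqref{eq:mu} gives
\[
m\mu(\rho)\le\mu(1/3)\le\ln(6+4\sqrt2)<2.46<\pi^2/4 .
\]

\section{Proof of Theorem~\ref{thm:insert}}\label{app:insert}
Let $\mathbf D_1,\mathbf D_2$ be diagonal matrices with entries in sets $E_1,E_2$, and suppose that $\rank(\mathbf D_1\bM-\bM\mathbf D_2)\le J$. By \cite[Thm.~2.1]{BT},
\[
s_{Jm+1}(\bM)\le\|\bM\|\,\sup_{E_1}|g|\big/\inf_{E_2}|g|
\]
for every rational function $g$ of degree at most $m$. The function $R_{2m}(v)$ in \eqref{eq:zol} has degree $m$ in $v^2$. Hence, if a M\"obius map takes $E_1$ into $[0,\rho^2]$ and $E_2$ into $[1,\infty]$, then
\begin{equation}\label{eq:BT}
s_{Jm+1}(\bM)\le\psi_{2m}(\rho)\|\bM\| .
\end{equation}

For an insertion, let $\bM=[\mathbf u_a^\top\hat{\mathbf u}_b]_{a>k,\,b\le k}$, where $\hat{\mathbf u}_b$ and $\hat\sigma_b$ are the left singular vectors and the singular values of $\hX$. Then $s_j(\bM)=\sin\theta_j$ and
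\begin{equation}\label{eq:disp}
(\hat\sigma_b^2-\sigma_a^2)M_{ab}=\mathbf u_a^\top(\hC-\bC)\hat{\mathbf u}_b .
\end{equation}
Here $\rank(\hC-\bC)\le r$, $\sigma_a\le\sigma_{k+1}$, and $\hat\sigma_b\ge\sigma_k$. So \eqref{eq:BT} gives $\sin\theta_{rm+1}\le\psi_{2m}(\kappa)$. For a deletion, exchange the roles of the two matrices and use $\hat\sigma_{k+1}\le\sigma_{k+1}$.

For the lower bound, take the nodes of Appendix~\ref{app:closed} with degree $2m$ and $\rho=\kappa$. Perturb them as in Appendix~\ref{app:lower}, so that $y_0=-\ell-\delta$. The largest node $z_{2m}$ is an eigenvalue of $\bA_0$, so the rank-one matrix $\bA_0-\bB_0$ is positive semidefinite. In place of \eqref{eq:block}, use
\[
\bA=(-\bA_0)\oplus(\ell),\qquad\bB=(-\bB_0)\oplus(\ell).
\]
Then $\bB-\bA$ is positive semidefinite of rank one. The matrix $\bA$ has $m+1$ eigenvalues in each of $I_-$ and $I_+$, including $\pm\ell$, and its positive spectral projector is $\bP_y\oplus1$. The matrix $\bB$ has exactly $m+1$ eigenvalues above $\ell$, with spectral projector $\bQ_y\oplus0$. By Lemma~\ref{lem:model}, all $m+1$ angles between these projectors have sine at least $\psi_{2m}(\kappa)-o(1)$. For $m=0$, use $\bA_0=\ell$ and $\bB_0=-\ell-\delta$.

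Take direct sums, append diagonal entries, and apply $\phi^{-1}$ as in Appendix~\ref{app:lower}. By \eqref{eq:AB}, $\hC-\bC=\mathbf Z\mathbf Z^\top$ for a matrix $\mathbf Z$ with $r$ columns, which are the inserted samples. For deletions, negate each block first. This preserves its angles and gives $\bC-\hC=\mathbf Z\mathbf Z^\top$. We then delete $\mathbf Z$ from $\X=[\hC^{1/2},\mathbf Z,\mathbf 0]$.

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}
Write $g=\sigma_k-\sigma_{k+1}$, and let $\Lambda$ be large.

\subsection{Upper bound}
We may assume that $k>r$. Put $L=\eta\ln\Lambda$.

\noindent\textbf{Case 1}: $L\ge\sigma_k/2$. Then $1/(1-\kappa)=\sigma_k/g\le2\Lambda\ln\Lambda$. The bound follows from Corollary~\ref{cor:count} and \eqref{eq:muasy}.

\noindent\textbf{Case 2}: $L<\sigma_k/2$. Then $\Lambda=\eta/g$ and $g\le L<\sigma_{k+1}$. Let $\bM=[\mathbf u_a^\top\hat{\mathbf u}_b]_{a>k,\,b\le k-r}$. Since $r$ columns have been dropped, $\sin\theta_{i+r}\le s_i(\bM)$. By \eqref{eq:inertia}, $\hat\sigma_b\ge\sigma_k$ for the remaining columns.

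We use Wedin's theorem \cite{Wedin} in the following form: a block of $[\mathbf u_a^\top\hat{\mathbf u}_b]$ on which $\min\hat\sigma_b\ge\max\sigma_a+L$ has norm at most $\|\dX\|/L$. Set to zero the columns of $\bM$ with $\hat\sigma_b>\sigma_k+L$ and the rows with $\sigma_a<\sigma_{k+1}-L$. This changes $\bM$ by at most $2/\ln\Lambda$ in norm. The remaining block satisfies \eqref{eq:disp}, with a right side of rank at most $2r$ and with
\begin{align*}
\sigma_a^2&\in[t_1,t_2]:=[(\sigma_{k+1}-L)^2,\sigma_{k+1}^2],\\
\hat\sigma_b^2&\in[t_3,t_4]:=[\sigma_k^2,(\sigma_k+L)^2].
\end{align*}
A M\"obius map takes these intervals to $[0,\rho^2]$ and $[1,\infty]$. By invariance of the cross-ratio,
\[
1-\rho^2=\frac{(t_3-t_2)(t_4-t_1)}{(t_3-t_1)(t_4-t_2)}\ge\frac{t_3-t_2}{t_3-t_1}\ge\frac{g}{4L}=\frac1{4\Lambda\ln\Lambda}.
\]
Now \eqref{eq:BT} gives $\sin\theta_{2rm+r+1}\le\psi_{2m}(\rho)+2/\ln\Lambda$. The right side is at most $\sin\theta$ for
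\[
m=\left\lceil\frac{\mu(\sin\theta-2/\ln\Lambda)}{2\mu(\rho)}\right\rceil .
\]
Hence $N(\theta;\eta)\le2rm+r$. The numerator is $\mu(\sin\theta)+O(1/\ln\Lambda)$, so \eqref{eq:muasy} gives the stated bound.

\subsection{Lower bound}
Put
\[
h=\frac{\sigma_k\min(\eta,\sigma_k)}{32\sqrt r},\qquad
\tilde\ell=\frac{\sigma_k^2-\sigma_{k+1}^2}{2h}\le\frac{32\sqrt r}{\Lambda},
\]
and $\tilde\kappa=(1-\tilde\ell)/(1+\tilde\ell)$. Let $j=r\lceil\mu(\sin\theta)/\mu(\tilde\kappa)\rceil$. Since $1-\tilde\kappa^2\le4\tilde\ell$, \eqref{eq:muasy} gives
\[
j\ge\frac{2r\mu(\sin\theta)}{\pi^2}\ln\Lambda-O(1).
\]
Carry out the construction of Appendix~\ref{app:lower} with $\tilde\ell$ in place of $\ell$, using $r$ equal blocks. By Theorem~\ref{thm:closed}, it yields contractions $\bA,\bB$ of order $2j$ with $n_\pm(\bB-\bA)=r$, whose positive eigenspaces make $j$ angles larger than $\theta$. Set $k=j$ and
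\[
\bC=\bar\lambda\bI+h\bA,\quad\hC=\bar\lambda\bI+h\bB,\quad\bar\lambda=\frac{\sigma_k^2+\sigma_{k+1}^2}2 .
\]
The $k$th and $(k+1)$th eigenvalues of $\bC$ are $\sigma_k^2$ and $\sigma_{k+1}^2$. The spectra of both matrices lie in $[\sigma_k^2/4,2\sigma_k^2]$.

It remains to realize this pair within the budget. The eigenvalues $\gamma_i^2$ of $\bC^{-1/2}\hC\bC^{-1/2}$ satisfy $|\gamma_i-1|\le|\gamma_i^2-1|\le8h/\sigma_k^2$. Exactly $r$ of the $\gamma_i$ are above $1$, and exactly $r$ are below. Arrange these in pairs $\alpha>1>\beta$. The matrix
\[
\begin{bmatrix}\alpha\beta&\sqrt{(\alpha^2-1)(1-\beta^2)}\\0&1\end{bmatrix}
\]
has singular values $\alpha$ and $\beta$, and it differs from $\bI$ by a rank-one matrix of norm $\alpha-\beta$. Take the direct sum of these $r$ matrices and an identity matrix. A suitable orthogonal conjugate $\mathbf T$ of this sum satisfies $\mathbf T\mathbf T^\top=\bC^{-1/2}\hC\bC^{-1/2}$. Put $\X=\bC^{1/2}$ and $\hX=\bC^{1/2}\mathbf T$. Then $\hX\hX^\top=\hC$, $\rank(\dX)=r$, and
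\[
\|\dX\|_{\rm F}\le\sqrt2\,\sigma_k\cdot\sqrt r\cdot\frac{16h}{\sigma_k^2}\le\eta .
\]
Hence $N(\theta;\eta)\ge j$.

\end{document}
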